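# A short proof of a corrected convergence theorem for two-step Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Hilout for two-step Newton-type methods, after correcting three miscalculated polynomials in its hypotheses. Some correction is unavoidable: the printed hypotheses are satisfied by a real quadratic equation with no real root. Under the corrected hypotheses we obtain every conclusion of the theorem, with the same majorizing sequences and a weaker condition for uniqueness. The analysis of two infinite families of recurrent functions is replaced by two affine inequalities, checked at the endpoints of a segment.

*Mathematics Subject Classification:* 65J15, 65H10, 49M15.

*Key words and phrases:* two-step Newton-type method, Banach space, semilocal convergence, majorizing sequence, invariant region.

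## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $\mathcal D\subseteq\mathcal X$ be convex. We consider the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable and $G:\mathcal D\to\mathcal Y$ is continuous. Write $H=F+G$. To solve (1.1), Argyros and Hilout [1] proposed the two-step Newton-type method (TSNTM):

$$
\begin{aligned}
y_n&=x_n-A_n^{-1}H(x_n),\\
z_n&=x_n+\alpha(y_n-x_n),\\
x_{n+1}&=x_n-A_n^{-1}\bigl(\beta H(x_n)+\gamma H(z_n)\bigr)\qquad(n\ge0).
\end{aligned}
$$

Here $x_0\in\mathcal D$, $A_n=A(x_n)$, and $A(x)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates $F'(x)$. This family contains Newton's method and the third-order methods of Ezquerro and Hernández [4].

The main result of [1] is its Theorem 2.3. The hard part is to show that two scalar majorizing sequences converge. For this, [1] introduces two families of "recurrent functions", constructs a sequence of zeros for each by repeated use of the intermediate value theorem, and passes to the limit.

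A later form of that technique, for example in [2], works at a point where consecutive recurrent functions coincide. This shortens the argument but requires a different hypothesis. Related multipoint methods are studied under other conditions in [3] and [7]. We know of no other proof of the theorem of [1].

**As printed, that theorem is false** (Example 4.1). The polynomials [1, (2.5), (2.8), (2.9)] disagree with the calculations that define them in the appendix of [1]. We recompute these three polynomials and prove the resulting theorem in full, with no added assumption.

Our proof rests on one observation: each family of recurrent functions consists of the values of a single affine function at points of a single segment. Inequalities at the endpoints then give an invariant region for the scalar recursion.

The passage from scalars to operators is the classical majorization argument [6], [8]. We arrange it around the linearization error, as Ferreira and Svaiter [5] do for Newton's method. Their proof also uses invariant sets, though in the Banach space.

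Section 2 treats (TSNTM), and Section 3 the one-step case. Section 4 contains the counterexample and an example satisfying the corrected hypotheses. The two scalar lemmas are proved in the appendix.

## 2. Semilocal convergence analysis of (TSNTM)

Fix $\alpha,\gamma,\mu,K,L,M,N\ge0$, $\ell\in[0,1)$ and $\eta>0$. (If $\eta=0$ in Theorem 2.3 below, then $x_0$ solves (1.1) and all the sequences are constant.) Put

$$a=\alpha\gamma,\qquad b=\mu+N,\qquad c=1+a,\qquad k=\alpha^2\gamma K/2,$$

$$m(t)=Mt+b,\qquad \Delta(t)=1-\ell-Lt,\qquad \omega(t,h)=\tfrac K2h^2+m(t)h.$$

We write the majorizing sequences [1, (2.2), (2.3)] in terms of their increments. Let $t_0=0$, $d_0=\eta$, $s_n=t_n+d_n$ and $t_{n+1}=s_n+e_n$, where

$$
\begin{gathered}
\sigma_n=\gamma\,\omega(t_n,\alpha d_n)=\bigl(kd_n+a\,m(t_n)\bigr)d_n,\\
e_0=\sigma_0,\qquad e_n=\frac{\sigma_n}{\Delta(t_n)}\quad(n\ge1),\qquad
d_{n+1}=\frac{\omega(t_n,d_n+e_n)+\sigma_n}{\Delta(t_{n+1})}.
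\end{gathered} \tag{2.1}
$$

For $w\ge0$, define two affine functions of $(t,d)$:

$$
\begin{aligned}
\varphi_w(t,d)&=kd+a\,m(t)-w\Delta(t),\\
\psi_w(t,d)&=\bigl(\tfrac K2(1+w)^2+k\bigr)d+(c+w)m(t)-w\Delta\bigl(t+(1+w)d\bigr).
\end{aligned}
$$

Both are nondecreasing in $t$, and $\varphi_w\le\psi_w$ for $t,d\ge0$. Set

$$P_n(w)=\Bigl((1+w)\eta\sum_{j=0}^{n-1}w^j,\ w^n\eta\Bigr),\qquad T(w)=\frac{1+w}{1-w}\,\eta .$$

The hypotheses involve the following polynomials in $w$:

$$
\begin{aligned}
f_n^1(w)&=\psi_w(P_n(w)),\\
f_\infty^1(w)&=(1-w)\,\psi_w(T(w),0),\\
g^1(w)&=(w-1)\bigl(\tfrac K2(1+w)^2+k\bigr)+(1+w)\bigl(M(c+w)+Lw^2\bigr),\\
f_\infty(w)&=(1-w)\,\varphi_w\bigl(w\eta/(1-w),0\bigr).
\end{aligned} \tag{2.2}
$$

The last is exactly [1, (2.6)]. The first three are the corrected forms of [1, (2.5), (2.8), (2.9)]; see Remark 2.4(a). Since $P_{n+1}(w)-P_n(w)=w^n\eta\,(1+w,\,w-1)$, they satisfy the relation used in [1]:

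$$f_{n+1}^1(w)=f_n^1(w)+g^1(w)w^n\eta. \tag{2.3}$$

**Lemma 2.1.** *Suppose that $f_\infty,f_2^1,f_\infty^1,g^1$ in (2.2) have least nonnegative zeros $w_\infty,w_2^1,w_\infty^1,v^1$, and that*

$$\Delta(t_1)>0,\qquad d_1/\eta\le\max\{w_\infty,w_\infty^1\},\qquad w_2^1\le v^1. \tag{2.4}$$

*Then*

$$\Delta(t_n)>0\ \text{ and }\ t_n\le s_n\le t_{n+1}\ \text{ for all }n,\qquad t^\star:=\lim_{n\to\infty}t_n<\infty. \tag{2.5}$$

*If $w_2^1<1$, then also $t^\star\le T(w_2^1)$.*

The proof is in the appendix. The next lemma is a compact form of [1, Lemma 2.2], in terms of the linearization error

$$R(x,x')=H(x')-H(x)-A(x)(x'-x).$$

**Lemma 2.2.** *Let $(1-\alpha)\gamma=1-\beta$. If $x_n,z_n\in\mathcal D$ and $A_n$ is invertible, then*

$$x_{n+1}-y_n=-\gamma A_n^{-1}R(x_n,z_n). \tag{2.6}$$

*If also $x_{n+1}\in\mathcal D$, then*

$$H(x_{n+1})=R(x_n,x_{n+1})-\gamma R(x_n,z_n). \tag{2.7}$$

*Proof.* From $A_n(y_n-x_n)=-H(x_n)$ we get $H(z_n)=(1-\alpha)H(x_n)+R(x_n,z_n)$. Hence

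$$A_n(x_{n+1}-x_n)=-H(x_n)-\gamma R(x_n,z_n),$$

and both identities follow. ∎

**Theorem 2.3.** *Let $F,G,A$ be as in Section 1, with $\alpha\in[0,1]$, $\gamma\ge0$ and $(1-\alpha)\gamma=1-\beta$. Suppose that $A_0$ has a bounded inverse and that, for all $x,y\in\mathcal D$,*

$$
\begin{aligned}
\|A_0^{-1}H(x_0)\|&\le\eta,\\
\|A_0^{-1}(F'(x)-F'(y))\|&\le K\|x-y\|,\\
\|A_0^{-1}(F'(x)-A(x))\|&\le M\|x-x_0\|+\mu,\\
\|A_0^{-1}(A(x)-A_0)\|&\le L\|x-x_0\|+\ell,\\
\|A_0^{-1}(G(x)-G(y))\|&\le N\|x-y\|.
\end{aligned} \tag{2.8}
$$

*Assume the hypotheses of Lemma 2.1, or merely (2.5), and assume that $\overline U=\{x:\|x-x_0\|\le t^\star\}\subseteq\mathcal D$.*

*Then (TSNTM) is well defined, its iterates lie in $\overline U$, and $\{x_n\}$, $\{y_n\}$ converge to a solution $x^\star\in\overline U$ of (1.1). For every $n\ge0$,*

$$\|y_n-x_n\|\le s_n-t_n,\quad \|x_{n+1}-y_n\|\le t_{n+1}-s_n,\quad \|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{2.9}$$

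$$\|y_n-x^\star\|\le t^\star-s_n,\qquad \|x_n-x^\star\|\le t^\star-t_n. \tag{2.10}$$

*There is no other solution in $\overline U$ if*

$$(M+L)t^\star+b+\ell<1. \tag{2.11}$$

*Proof.* Multiplying $F,G,A$ by $A_0^{-1}$ does not change the iterates, so assume $A_0=I$. For $x,x'\in\mathcal D$, split $R(x,x')$ as

$$[F(x')-F(x)-F'(x)(x'-x)]+(F'(x)-A(x))(x'-x)+[G(x')-G(x)].$$

By (2.8) and the convexity of $\mathcal D$,

$$\|R(x,x')\|\le\omega(\|x-x_0\|,\|x'-x\|). \tag{2.12}$$

If $\|x-x_0\|\le t_n$, then $\|A(x)-I\|\le1-\Delta(t_n)<1$. The Neumann series shows that $A(x)$ is invertible, with

$$\|A(x)^{-1}\|\le1/\Delta(t_n). \tag{2.13}$$

We prove by induction that $\|x_n-x_0\|\le t_n$ and $\|y_n-x_n\|\le d_n$. This holds for $n=0$. If it holds for $n$, then $y_n,z_n\in\overline U$, and $\gamma\|R(x_n,z_n)\|\le\sigma_n$ by (2.12). Thus (2.6) gives $\|x_{n+1}-y_n\|\le e_n$, using $A_0=I$ if $n=0$ and (2.13) otherwise. It follows that $\|x_{n+1}-x_n\|\le d_n+e_n$ and $\|x_{n+1}-x_0\|\le t_{n+1}$. Now (2.7) gives

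$$\|H(x_{n+1})\|\le\omega(t_n,d_n+e_n)+\sigma_n=\Delta(t_{n+1})d_{n+1}, \tag{2.14}$$

so $\|y_{n+1}-x_{n+1}\|\le d_{n+1}$ by (2.13). This closes the induction and proves (2.9).

Summing (2.9) shows that $x_0,y_0,x_1,y_1,\dots$ is a Cauchy sequence whose limit $x^\star\in\overline U$ satisfies (2.10). Since $d_n\to0$, (2.14) and continuity give $H(x^\star)=0$.

Finally, $\|F'(x)-I\|\le(M+L)t^\star+\mu+\ell$ on $\overline U$. Under (2.11), the map $x\mapsto x-H(x)$ therefore has Lipschitz constant less than $1$ on $\overline U$, and so has at most one fixed point there. ∎

**Remark 2.4.** (a) The corrections are dictated by the derivation in [1]. The inequality preceding [1, (A.14)] contains the term $L(\delta/2)t_{k+1}$. This term acquires a spurious factor $M$ in (A.14) and keeps it in [1, (2.5)], where a term $w^n$ and a parenthesis are also lost. Our $f_n^1$ is the left side of (A.14) without that factor, with $w=\delta/2$.

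In [1], $f_\infty^1$ is obtained by letting $n\to\infty$ and clearing the denominator, and $g^1$ is obtained from (2.3). Formulas (2.2) are the results of these two operations.

(b) With these corrections, Theorem 2.3 contains [1, Theorem 2.3]. Indeed, $d_1/\eta$ is the number $\delta_2$ of [1], so (2.4) follows from [1, (2.14), (2.15), (2.17)]. We do not need [1, (2.16)], the bound on $\delta_1$, or $\beta\in[0,1]$. Condition (2.11) is [1, (2.43)] without the term $Kt^\star/2$.

(c) The argument in [1] needs its recurrent inequalities from index $1$ onward, but its construction of zeros starts at index $2$. We deal with this by using a ratio $p\ge w_2^1$. We do not assert the auxiliary rates [1, (2.21)–(2.24)], which are not among the conclusions of the theorem.

## 3. Semilocal convergence analysis of (TSNTM) for $\gamma=0$

Take $\gamma=0$ and $\alpha=\beta=1$. The method becomes $x_{n+1}=x_n-A_n^{-1}H(x_n)$, and (2.1) becomes

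$$t_{n+1}=t_n+d_n,\qquad d_{n+1}=\omega(t_n,d_n)/\Delta(t_{n+1}).$$

This is the sequence [1, (3.10)], where our $b$ is written $\mu$. Here one affine function suffices.

**Lemma 3.1.** *Let $\gamma=0$ and $M+b>0$. Suppose that some $q\in(0,1)$ satisfies*

$$(1-\ell)q^2-(1-\ell-L\eta+b)q+M\eta+b=0,\qquad K\eta/2+b\le q\Delta(\eta). \tag{3.1}$$

*Then (2.5) holds and $t^\star\le\eta/(1-q)$.*

**Theorem 3.2.** *Let $\gamma=0$ and $\alpha=\beta=1$. Suppose that $A_0$ has a bounded inverse, that (2.8) and the hypotheses of Lemma 3.1 hold, and that $\overline U\subseteq\mathcal D$. Then all conclusions of Theorem 2.3 hold.*

*Proof.* Lemma 3.1 supplies (2.5), so Theorem 2.3 applies. ∎

This contains [1, Theorem 3.3] as printed. There $M>0$, and [1, (3.3), (3.6), (3.7)] give (3.1) with $q=s_\infty$.

## 4. Special cases and applications

**Example 4.1 (the printed hypotheses are insufficient).** Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x_0=0$, $\alpha=\beta=0$, $\gamma=1$, and

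$$F(x)=125x^2-x+0.001,\qquad G(x)=0.3x,\qquad A=F'.$$

These values of $\alpha,\beta,\gamma$ are allowed in [1, Theorem 2.3], and every ball lies in $\mathcal D$. Conditions (2.8) hold with

$$\eta=0.001,\quad K=L=250,\quad M=0.000528,\quad N=0.3,\quad \mu=\ell=0.$$

In this example only, all polynomials and constants are those printed in [1].

Since $\alpha=0$, the polynomials $f_2,f_\infty,g$ vanish at $0$, and $w_2=w_\infty=v=\delta_1=0$. Also $Lt_1=1/4$ and $\delta_2=17/30$. In particular, [1, (2.14), (2.16)] hold.

The polynomial [1, (2.8)] equals

$$0.832\,(w-\tfrac{15}{26})(w-\tfrac58)+M\eta\,w(1+w).$$

It is positive on $[0,15/26]$ and negative at $0.6$. Thus $17/30<15/26<w_\infty^1<0.6$, which gives [1, (2.15)].

For $n=2$, the polynomial [1, (2.5)], with its incomplete bracket read from [1, (A.14)], equals

$$\tfrac18w^2(1+w)^2+0.3-0.7w+M\eta(1+w)^3+LM\eta\,w(1+w)(1+w+w^2).$$

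It is positive at $0$ and less than $-1/81+0.001<0$ at $2/3$. Hence $w_2^1<2/3$.

The polynomial [1, (2.9)] equals

$$-125(1-w)(1+w)^2+\bigl[w+LMw^2(1+w)+M(1+w+w^2)\bigr].$$

The bracket lies in $(0,2)$ for $w\in[0,1]$. So this polynomial is negative on $[0,2/3]$ and positive at $1$. Hence $v^1>2/3>w_2^1$, which gives [1, (2.17)].

All the printed hypotheses for existence and convergence are therefore satisfied. Yet $F(x)+G(x)=125x^2-0.7x+0.001$ has discriminant $-0.01$, so (1.1) has no solution.

**Example 4.2 (the corrected hypotheses can be met).** On $\mathbb R$, take $x_0=0$, $\alpha=\beta=\gamma=1$, and

$$F(x)=x^2/200+x-1,\qquad G(x)=|x|/10,\qquad A=F'.$$

Then (2.8) holds with $\eta=1$, $K=L=0.01$, $N=0.1$ and $M=\mu=\ell=0$. We find $t_1=1.105$, $d_1=0.2240\ldots$, and

$$f_\infty(w)=1.01w^2-1.1w+0.1,\qquad f_\infty^1(w)=0.91w^2-1.09w+0.2.$$

Both polynomials have positive zeros, and $w_\infty^1=0.2262\ldots>d_1$. Moreover, $f_2^1(0)>0>f_2^1(1/4)$, while $g^1$ is negative on $[0,1/4]$ and positive at $1$. Thus (2.4) holds, and Theorem 2.3 applies with $t^\star\le5/3$.

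## Appendix

**Proof of Lemma 2.1.** Put $q=w_2^1$. The function

$$\frac{g^1(w)}{1+w}=\frac K2(w^2-1)+k\,\frac{w-1}{w+1}+M(c+w)+Lw^2$$

is nondecreasing on $[0,\infty)$ and nonnegative at $1$. Hence $q\le v^1\le1$ and $g^1(q)\le0$.

Assume that $q<1$ and $M+b>0$; the two degenerate cases are treated at the end. Write $\varphi,\psi,P_n,T$ for the objects corresponding to $w=q$, and let $P_\infty=(T,0)$. Then

$$P_n=q^nP_0+(1-q^n)P_\infty. \tag{A.1}$$

*Step 1: the endpoints.* By (2.3), $\psi(P_\infty)\le\psi(P_2)=0$, that is, $(c+q)m(T)\le q\Delta(T)$. Since $m(T)>0$, we have $\Delta(T)>0$ and

$$u:=\frac{(c+q)m(T)}{\Delta(T)}\in(0,q].$$

As $T(u)\le T$,

$$f_\infty(u)\le f_\infty^1(u)\le(1-u)\bigl((c+q)m(T)-u\Delta(T)\bigr)=0.$$

Both polynomials are nonnegative at $0$, so $w_\infty,w_\infty^1\le u$. By (2.4) and (2.1),

$$0\le d_1\le u\eta,\qquad \sigma_0\le\Delta(t_1)d_1\le\Delta(0)q\eta. \tag{A.2}$$

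The bound on $\sigma_0$ says that $\varphi(P_0)\le0$. Also $\varphi(P_\infty)\le\psi(P_\infty)\le0$.

Define $p\in[q,1)$ by $1-p=(1-q)u/q$. By (A.1), $P_2=qP_1+(1-q)P_\infty$. Since $\psi(P_2)=0$ and $\psi(P_\infty)=(u-q)\Delta(T)$, we obtain

$$\psi(P_1)=(p-q)\Delta(T).$$

*Step 2: the region.* Let

$$\Omega=\Bigl\{(t,d):\ t\ge0,\quad 0\le d\le q\eta,\quad t+\frac{1+p}{1-p}\,d\le T\Bigr\}.$$

Because $p\ge q$, any $(t,d)\in\Omega$ satisfies $t\le t':=T-\frac{1+q}{1-q}d$. The point $(t',d)$ lies on the segment $[P_1,P_\infty]\subseteq[P_0,P_\infty]$. The functions $\varphi,\psi$ are affine and nondecreasing in $t$, so Step 1 gives

$$\varphi\le0,\qquad \psi\le(p-q)\Delta(T)\qquad\text{on }\Omega. \tag{A.3}$$

By (A.2), $t_1=\eta+\sigma_0\le\eta+d_1$, and

$$t_1+\frac{1+p}{1-p}\,d_1\le\eta+\frac{2u\eta}{1-p}=\eta+\frac{2q\eta}{1-q}=T.$$

Thus $(t_1,d_1)\in\Omega$.

*Step 3: invariance.* Suppose that $(t_n,d_n)\in\Omega$ for some $n\ge1$. Then $\Delta(t_n)\ge\Delta(T)>0$, and $\varphi(t_n,d_n)\le0$ gives $0\le e_n\le qd_n$. Hence $t_{n+1}\le t_n+(1+q)d_n\le T$. Substituting these bounds in (2.1) and using (A.3), we get

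$$\Delta(t_{n+1})(d_{n+1}-qd_n)\le\psi(t_n,d_n)\,d_n\le(p-q)\Delta(t_{n+1})\,d_n.$$

So $0\le d_{n+1}\le pd_n$, and

$$t_{n+1}+\frac{1+p}{1-p}\,d_{n+1}\le t_n+(1+p)d_n+\frac{1+p}{1-p}\,pd_n=t_n+\frac{1+p}{1-p}\,d_n\le T.$$

Therefore $(t_n,d_n)\in\Omega$ for all $n\ge1$. This proves (2.5), with $t^\star\le T$.

*Degenerate cases.* If $M=b=0$, then $w_\infty=w_\infty^1=0$. Hence $d_1=0$ and $\sigma_0=0$, so $s_n=t_{n+1}=\eta$ for all $n$, and the conclusions hold.

If $q=1$, then $v^1=1$. This forces $M=L=0$, and also $K>0$, since otherwise $g^1\equiv0$ and $v^1=0$. The equation $f_2^1(1)=0$ reads $(2K+k)\eta+(c+1)b=1-\ell$. Consequently,

$$\rho:=\frac{k\eta+ab}{1-\ell}<1,\qquad r:=\frac{\bigl(\frac K2(1+\rho)^2+k\bigr)\eta+(c+\rho)b}{1-\ell}<1.$$

By (2.1), $0\le d_n\le\eta$ implies $0\le e_n\le\rho d_n$ and $0\le d_{n+1}\le rd_n$. Thus $\sum(d_n+e_n)$ converges, and (2.5) holds. ∎

**Proof of Lemma 3.1.** Put $T=\eta/(1-q)$ and $\chi(t,d)=\frac K2d+m(t)-q\Delta(t+d)$. Conditions (3.1) say that $\chi(T,0)=0$ and $\chi(0,\eta)\le0$. In particular, $\Delta(T)=m(T)/q>0$.

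Since $\chi$ is affine and nondecreasing in $t$, it is nonpositive on the triangle $t,d\ge0$, $t+d/(1-q)\le T$. This triangle contains $(t_0,d_0)$. If it contains $(t_n,d_n)$, then $t_{n+1}\le T$ and $0\le d_{n+1}\le qd_n$, so

$$t_{n+1}+\frac{d_{n+1}}{1-q}\le t_n+\frac{d_n}{1-q}\le T.$$

The lemma follows by induction. ∎

## Conclusion

The printed form of [1, Theorem 2.3] fails. Once three of its polynomials are recomputed, the whole theorem follows from one invariant plane region and one bound on the linearization error. The same method proves the one-step theorem of [1] without any correction.
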